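# Probing for an Optimal Basis: Doubly Logarithmic Budget Overhead for Matroids and Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the weights of a combinatorial optimization problem are independent random variables with known finite distributions. A weight can be observed at a cost, only observed elements may be used, and total spending has a hard limit. Goel, Guha and Munagala showed that for selecting a single minimum non-adaptively, a doubly logarithmic increase in this limit recovers nearly the optimal value.

We prove a bound of the same form for adaptive probing and for every gross substitutes objective, a class that includes spanning trees, matroid bases and assignments. Our deterministic polynomial-time policy always spends $O(B\log\log(1/\delta))$ and obtains a $1-\delta$ fraction of the expected value of the best adaptive policy with budget $B$. For the minimum-weight basis with weights in $[1,M]$ and arbitrary probing costs, this gives a $(1+\epsilon)$-approximation with overhead $O(\log\log(M/\epsilon))$, independent of the rank. For general submodular objectives, overhead $\ln(1/\delta)$ is necessary unless P = NP.

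## 1 Introduction

A system that chooses among routes or servers usually knows their loads only in distribution, and can afford to measure only a few of them. Goel, Guha and Munagala [2010] proposed choosing the measurements according to the optimization that will use them. They analyzed the case where this optimization selects one element and the measurements are fixed in advance. They also asked for algorithms whose measurements adapt to earlier outcomes.

Often the optimization selects many elements, such as a tree of links or a server for each request. We consider the following problem.

**Problem 1 (MIN-BASIS).** *We are given a matroid of rank $k$. Element $e$ has an independent random weight $W_e\in[0,M]$, which is revealed by a probe of cost $c_e$. A policy probes adaptively and spends at most $B$ on every outcome. It then chooses an independent set $A$ of probed elements and incurs the loss $\sum_{e\in A}W_e+M(k-|A|)$. Minimize the expected loss.*

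Rank one is the adaptive MINIMUM-ELEMENT problem. A uniform matroid gives the sum of the $k$ smallest values, and a graphic matroid gives the minimum spanning tree. As in the earlier work, we allow our policy a larger budget than the optimum. We call the ratio of the two budgets the *overhead*.

The optimal loss can be a tiny fraction of $kM$, so a good policy must perform well even on very unlikely outcomes. The standard policies do not.

**Example 1.1.** *Let $k=M=B=1$. One element costs $1$ and surely has weight $0$. Many others cost $1/4$ and have weight $0$ or $1$ with equal probability. The optimal loss is $0$. Ranking by expected improvement per unit cost prefers the cheap elements, and so does Weitzman's index at any price for which it probes at all. With overhead $t$, these rules have expected loss at least $16^{-t}$. They need overhead $\Omega(\log(1/\delta))$ to reach error $\delta$.*

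Always preferring reliable elements fails too. Take $k$ independent copies of the example, raise the cost of the sure elements to $\sqrt k$, and let $B=k$. Buying every sure element has overhead $\sqrt k$, although the cheap elements solve all the copies at expected cost about $k/2$. Thus the right attitude to risk depends on the whole instance and on the accuracy sought.

### 1.1 Results

We work with a more general maximization problem. There is a known set function $\nu$ with $\nu(\emptyset)=0$, and element $e$ has a random value $X_e$. After probing a set $S$ we receive

$$F(S)=\max_{A\subseteq S}\Big(\nu(A)+\sum_{e\in A}X_e\Big).$$

Let $\mathrm{OPT}$ be the largest expected value of an adaptive policy with budget $B$. We assume that $\nu$ satisfies the *gross substitutes* condition, recalled in Section 2. MIN-BASIS is the case where $\nu$ is $0$ on independent sets and $-\infty$ elsewhere, with $X_e=M-W_e$. Its loss is $kM-F(S)$.

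**Theorem 1.2.** *Let $\nu$ be gross substitutes, let the $X_e$ be independent with explicitly given finite distributions, and let $0<\delta\le 1/4$. There is a deterministic policy that spends $O(B\log\log(1/\delta))$ on every outcome and has expected value at least $(1-\delta)\,\mathrm{OPT}$. It runs in time polynomial in the input length and $\log(1/\delta)$. The hidden constant is absolute.*

The error therefore falls doubly exponentially with the overhead. We derive the following consequences for $0<\epsilon\le1/4$.

1. MIN-BASIS with weights in $[1,M]$ and arbitrary costs has a $(1+\epsilon)$-approximation with overhead $O(\log\log(M/\epsilon))$.
2. For weights in $\{0,1,\dots,M\}$, the same bound holds when costs are equal. With arbitrary costs the overhead is $O(\log k+\log\log(M/\epsilon))$.
3. Under the assumptions of Theorem 1.2, overhead $O(\log L)$ suffices for expected value at least $\mathrm{OPT}$, where $L$ is the input length.

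The theorem does not extend to all submodular functions. For coverage functions, overhead $\ln(1/\delta)$ is necessary unless P = NP (Section 3).

The algorithm works in rounds. Each round replaces every unobserved value by a risk-averse estimate, solves the resulting deterministic problem, probes an element of the solution, and solves again. We measure progress by the best remaining ratio of expected gain to cost. One round costs $O(B)$ and shrinks, by a constant factor, the *logarithm* of the gap between our ratio and that of a benchmark policy.

We do not show that the doubly logarithmic bound is optimal for gross substitutes, and we make no attempt to optimize constants.

### 1.2 Related Work

The closest work is by Wang, Gupta and Williams [2022], who compare against the adaptive optimum for weights in $\{0,\dots,M\}$. The table lists pairs (approximation factor, overhead) for that domain.

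| Objective and costs | Wang, Gupta and Williams | This paper |
|---|---|---|
| Minimum, arbitrary costs | $4,\ O(\log\log M)$ | $1+\epsilon,\ O(\log\log\frac M\epsilon)$ |
| $k$ smallest, arbitrary costs | $8,\ O(\log^2k\cdot\log\log M)$ | $1+\epsilon,\ O(\log k+\log\log\frac M\epsilon)$ |
| Matroid basis, equal costs | $8,\ O(\log k\cdot\log\log M)$ | $1+\epsilon,\ O(\log\log\frac M\epsilon)$ |
| Matroid basis, arbitrary costs | not treated | $1+\epsilon,\ O(\log k+\log\log\frac M\epsilon)$ |

Our $\log k$ terms disappear when weight zero does not occur. Their method searches over value thresholds separately for $O(\log k)$ order statistics, while ours treats the whole solution at once. They also allow a matroid constraint on the probed set for the sum of the $k$ smallest values, which we do not cover.

The doubly logarithmic bound of Goel *et al.* [2010] comes from applying a greedy algorithm to the logarithm of the expected minimum. We take from them the aim of making geometric progress on a logarithm. The ordinary adaptive greedy algorithm [Golovin and Krause 2011] gives overhead $O(\log(1/\delta))$ in our setting, and we use it as a subroutine.

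When probing costs are subtracted from the objective, index policies are optimal for one element [Weitzman 1979] and for matroids [Singla 2018]. Lagrangian relaxation then handles budgets that hold in expectation; see [Xie *et al.* 2024] for one element. Our accounting by the excess of a value over its index follows Kleinberg, Waggoner and Weyl [2016]. Indices for exponential utility appear in [Denardo *et al.* 2007]. Querying the solution of an optimistic deterministic problem is used in [Yamaguchi and Maehara 2018]. Our contribution is the comparison with a hard-budget optimum in Lemma 4.2 and the schedule built on it.

Approximation schemes without overhead are known for the adaptive expected maximum [Fu *et al.* 2018; Segev and Singla 2021] and for non-adaptive top-$k$ sums [Liu 2026]. They treat the relative error as a constant, whereas MIN-BASIS requires an error that shrinks with the range of the weights.

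## 2 Preliminaries

There are $n$ elements. The function $\nu$ takes values in $\mathbb Z\cup\{-\infty\}$ and is given by a polynomial-time value oracle. All other data are rational. The input length $L$ also bounds the bit length of the finite values of $\nu$. We assume $0<c_e\le B$, since more expensive elements can be deleted. We write $c(S)=\sum_{e\in S}c_e$, and $\log$ has base 2.

**The objective.** For $x\in(\mathbb R\cup\{-\infty\})^n$, let

$$f(x)=\max_A\Big(\nu(A)+\sum_{e\in A}x_e\Big).$$

A maximizer is an *optimal set* for $x$. The value $F(S)$ is $f$ evaluated at the vector equal to $X_e$ on $S$ and $-\infty$ elsewhere. Raising one coordinate by $\Delta$ raises $f$ by between $0$ and $\Delta$.

Let $x^{-e}$ be $x$ with coordinate $e$ set to $-\infty$. Separating the sets that contain $e$ from those that do not gives

$$f(x)-f(x^{-e})=(x_e-v_e(x))^+ . \tag{1}$$

Here the *threshold* $v_e(x)\in\mathbb R\cup\{+\infty\}$ does not depend on $x_e$. Element $e$ belongs to some optimal set exactly when $x_e\ge v_e(x)$.

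**Definition 2.1** ([Kelso and Crawford 1982]). *The function $\nu$ is gross substitutes if, for all real vectors $x'\le x$ and every optimal set $A$ for $x$, some optimal set for $x'$ contains $\{e\in A:x'_e=x_e\}$.*

This implies

$$x'\le x\quad\Longrightarrow\quad v_e(x')\le v_e(x). \tag{2}$$

To see this, give coordinate $e$ the same value $t>v_e(x)$ in both vectors. Then $e$ is in an optimal set for $x$, hence in one for $x'$, so $v_e(x')\le t$. Coordinates equal to $-\infty$ follow by taking limits.

The matroid function of Section 1.1 is gross substitutes. So is the assignment function, for which $\nu(A)$ is the best weight of a matching of the servers in $A$ to distinct requests. For every gross substitutes function, a greedy algorithm finds an optimal set with polynomially many value queries. See [Murota 2003; Paes Leme 2017] for these facts.

**States and policies.** A *state* is a probed set together with its observed values, and we denote it by the set. Conditional on the history of a policy, the unprobed values are independent and retain their original distributions.

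We compare policies on the same realization of the values. Running one after another, with recorded observations reused, is again a policy. We may therefore condition on either history and reveal the other policy's remaining probes one at a time.

For $e\notin S$, let $g_e(S)$ be the expectation of $F(S+e)-F(S)$ over $X_e$. Define the *residual ratio*

$$\Lambda(S)=\max_{e\notin S}\frac{g_e(S)}{c_e},$$

with $\Lambda(S)=0$ if everything has been probed. By (1) and (2), both $g_e$ and $\Lambda$ can only decrease as further probes are made.

Let GREEDY$(b)$ repeatedly probe an element of largest current ratio, until it has spent at least $b$ or no element remains.

**Lemma 2.2.** *Condition on a history that ends in state $S$.*

(a) *Any continuation that always spends at most $b$ increases $F$ by at most $b\,\Lambda(S)$ in expectation.*

(b) *If GREEDY$(b)$ ends in $S'$, then $\mathbf E[F(S')]-F(S)\ge b\,\mathbf E[\Lambda(S')]$.*

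*Proof.* The expected increase equals the expected sum of the gains $g_e$, each evaluated just before $e$ is probed. Every term is at most $c_e\Lambda(S)$, which gives (a). For GREEDY, every term is at least $c_e\Lambda(S')$. Either the costs add up to at least $b$, or $\Lambda(S')=0$. This gives (b). $\square$

## 3 NP-Hardness Beyond Gross Substitutes

We first show that diminishing returns alone cannot give Theorem 1.2. The argument is the standard reduction from set cover to partial covering.

**Theorem 3.1.** *Fix $0<\delta<1$ and $\beta<\ln(1/\delta)$. Unless P = NP, no deterministic polynomial-time policy with overhead $\beta$ achieves $(1-\delta)\,\mathrm{OPT}$ for all coverage functions $\nu$, even with unit costs and all $X_e=0$.*

*Proof.* Take a set cover instance with $N$ points, and guess the size $B$ of an optimal cover. Let $\nu(A)$ count the currently uncovered points that are covered by the sets in $A$. The assumed policy selects at most $\beta B$ sets and leaves at most a $\delta$ fraction of these points uncovered.

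After at most $1+\ln N/\ln(1/\delta)$ repetitions, every point is covered. For some constant $\gamma>0$ and all large $N$, the cover has size at most $(1-\gamma)B\ln N$. Finding such a cover is NP-hard [Dinur and Steurer 2014]. $\square$

## 4 The Risk-Averse Algorithm

In this section we scale the costs so that $B=1/3$.

### 4.1 One Round

A round has a parameter $R\ge2$ and starts in a state $S_0$. It does nothing if $\Lambda(S_0)=0$. Otherwise it sets $\lambda=\Lambda(S_0)/R$. For each $e\notin S_0$ it chooses an *index* $\sigma_e$ such that the *excess* $\xi_e=(X_e-\sigma_e)^+/\lambda$ satisfies

$$R^{-2c_e}\ \le\ \mathbf E\big[R^{-\xi_e}\big]\ \le\ R^{-c_e}. \tag{3}$$

Weitzman's index at price $\lambda$ would require $\mathbf E[\xi_e]=c_e$. Condition (3) instead asks that the excess be worth about $c_e$ under exponential utility. Larger $R$ means greater aversion to risk.

Such an index exists. As a function of $\sigma_e$, the quantity $\log_R\mathbf E[R^{-\xi_e}]$ is non-decreasing and $(1/\lambda)$-Lipschitz. It equals $0$ at the largest value of $X_e$. It is at most $-2c_e$ when $\sigma_e$ is $2\lambda c_e$ below the smallest value. So the valid indices contain an interval of length $\lambda c_e$. Bisection with polynomial-precision arithmetic finds a rational point in it, in time polynomial in $L$ and $\log R$.

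```
ROUND(R)
  Compute λ and the indices σ_e. They stay fixed during the round.

  Step 1. While less than 9 has been spent in this step:
      Let y_e = X_e for probed e, and y_e = σ_e for unprobed e.
      Compute an optimal set for y.
      If all its elements are probed, declare success and end Step 1.
      Otherwise probe one of its unprobed elements.

  Step 2. Let S be the state after Step 1.
      Probe elements in decreasing order of g_e(S)/c_e until
      more than 1 has been spent in this step or none remain.
```
*Figure 1: One round.*

A round costs at most $12$. Let $P=S\setminus S_0$ be the set probed in Step 1. The next lemma holds for every realization. It says that the excesses collected in Step 1 add to the value of any other probed set, except for what that set's own excesses can displace.

**Lemma 4.1.** *For any set $O$, put $G=\sum_{e\in P\setminus O}\xi_e$ and $D=\sum_{e\in O\setminus S}\xi_e$. Then*

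$$F(S\cup O)-F(S_0\cup O)\ \ge\ \lambda\,(G-D)^+ . \tag{4}$$

*If Step 1 succeeds, then also*

$$F(S\cup O)-F(S)\ \le\ \lambda D. \tag{5}$$

*Proof.* Call $h\in P$ a *winner* if $X_h>\sigma_h$. We claim that each winner satisfies $v_h(y)\le\sigma_h$ from the time it is probed until the end of Step 1.

When $h$ is chosen, it is in an optimal set and $y_h=\sigma_h$, so the inequality holds. Revealing $X_h$ does not change $v_h$. Consider a later probe of an element $e$, which changes $y$ to $y'$. If $X_e\le\sigma_e$, then $v_h(y')\le v_h(y)$ by (2).

Otherwise let $\Delta=X_e-\sigma_e>0$. Since $e$ is in an optimal set for $y$, we have $f(y')=f(y)+\Delta$. We also have $f(y'^{-h})\le f(y^{-h})+\Delta$. By (1),

$$(X_h-v_h(y'))^+\ \ge\ X_h-v_h(y)\ >\ 0 .$$

Hence $v_h(y')\le v_h(y)$ in this case too, which proves the claim.

Now let $y$ be the vector at the end of Step 1. Define $z_e=X_e$ on $S$, $z_e=\min(X_e,\sigma_e)$ on $O\setminus S$, and $z_e=-\infty$ elsewhere. Then $z\le y$ and $f(z)\le F(S\cup O)$.

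Set the coordinates in $P\setminus O$ to $-\infty$, one at a time. None of these changes increases $f$. By (1), (2) and the claim, removing a winner $h$ decreases $f$ by at least $X_h-\sigma_h=\lambda\xi_h$. The total decrease is therefore at least $\lambda G$.

Next raise the coordinates in $O\setminus S$ to their true values. This increases $f$ by at most $\lambda D$, and the resulting value is $F(S_0\cup O)$. Together with the monotonicity of $F$, this proves (4).

If Step 1 succeeds, an optimal set for $y$ lies in $S$, so $f(y)=F(S)$. Then $F(S\cup O)\le f(z)+\lambda D\le f(y)+\lambda D$, which is (5). $\square$

The following lemma is the main step of the analysis. The round needs no knowledge of the policy it is compared with.

**Lemma 4.2.** *Let $O$ be the set probed by any policy that always spends at most $1$. Suppose ROUND$(R)$ starts in a state $S_0$ produced by any policy, and ends in $S'$. Then*

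$$\mathbf E[\Lambda(S')]\ \le\ \frac{1+8\ln R}{R}\,\mathbf E[\Lambda(S_0)]+11R^4\,\mathbf E[\Lambda(O)].$$

*Proof.* Condition throughout on the history that produced $S_0$, and assume $\Lambda(S_0)>0$. Write $\ell$ for the conditional expectation of $\Lambda(O)$. Define $G$ and $D$ as in Lemma 4.1.

First condition also on Step 1, and reveal $O\setminus S$ in the order in which it is probed. By the left inequality in (3), the running product of the factors $R^{2c_e-\xi_e}$ is a submartingale starting at $1$. Since $c(O)\le1$, this gives $\mathbf E[R^{-D}\mid S]\ge R^{-2}$. Therefore

$$\Pr[D\le3\mid S]\ \ge\ R^{-2}-R^{-3}\ \ge\ R^{-3}. \tag{6}$$

Let $U$ be the event that Step 1 ends without declaring success. We bound the contributions of $U$ and of its complement separately.

**Case 1: Step 1 does not succeed.** This time reveal $O$ first, and then $P\setminus O$. By the right inequality in (3), the running product of the factors $R^{c_e-\xi_e}$ is a supermartingale. Hence $\mathbf E[R^{c(P\setminus O)-G}]\le1$. On $U$ we have $c(P\setminus O)\ge8$, so Markov's inequality gives

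$$\Pr[U\text{ and }G\le4]\le R^{-4}. \tag{7}$$

In the same order of revelation, $P\setminus O$ is a continuation from $S_0\cup O$ of cost at most $10$. Lemma 2.2(a) and $\Lambda(S_0\cup O)\le\Lambda(O)$ show that the left side of (4) has expectation at most $10\ell$. Consequently

$$\Pr[G>4\text{ and }D\le3]\le\mathbf E[(G-D)^+]\le\frac{10\ell}{\lambda}. \tag{8}$$

The event $U$ is determined by Step 1. Combining (6), (7) and (8),

$$R^{-3}\Pr[U]\ \le\ \Pr[U\text{ and }D\le3]\ \le\ R^{-4}+\frac{10\ell}{\lambda}.$$

Since $\Lambda(S')\le\Lambda(S_0)=R\lambda$, we obtain

$$\mathbf E[\Lambda(S')\mathbf 1_U]\le\lambda+10R^4\ell. \tag{9}$$

**Case 2: Step 1 succeeds.** Condition on its history, and let $Z$ be the set probed in Step 2. If no element is left afterwards, then $\Lambda(S')=0$. Otherwise $c(Z)>1$ and $\Lambda(S')\le\rho$, where

$$\rho=\min_{e\in Z}\frac{g_e(S)}{c_e}.$$

Both $Z$ and $\rho$ are determined by $S$.

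For $t\ge0$, concavity of $1-R^{-t}$ gives $\min(t,3)\le 3(1-R^{-t})/(1-R^{-3})\le4(1-R^{-t})$. With (3), this yields

$$\mathbf E[\min(\xi_e,3)]\le4(1-R^{-2c_e})\le8c_e\ln R. \tag{10}$$

Consider a history of the other policy with $D\le3$. Since $c(Z)>1\ge c(O)$, there is an element $e\in Z\setminus O$. For any value of $X_e$, let $H=F(S+e)-F(S)$. Applying (5) to $\{e\}$ gives $H\le\lambda\xi_e$. Applying (5) to $O$ and using monotonicity gives

$$F(S\cup O+e)-F(S\cup O)\ \ge\ (H-3\lambda)^+\ \ge\ H-\lambda\min(\xi_e,3).$$

Take the expectation over $X_e$ and use (10):

$$\Lambda(O)\ \ge\ \Lambda(S\cup O)\ \ge\ \frac{g_e(S)}{c_e}-8\lambda\ln R\ \ge\ \rho-8\lambda\ln R.$$

By (6), this holds with conditional probability at least $R^{-3}$. Since $\Lambda(O)\ge0$ always, we get $\rho\le8\lambda\ln R+R^3\,\mathbf E[\Lambda(O)\mid S]$. Averaging over Step 1,

$$\mathbf E[\Lambda(S')\mathbf 1_{U^c}]\le8\lambda\ln R+R^3\ell. \tag{11}$$

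Add (9) and (11), substitute $\lambda=\Lambda(S_0)/R$, and average over $S_0$. $\square$

### 4.2 The Full Policy

The policy begins with strong risk aversion and relaxes it from round to round.

```
PROBE(δ)
  Run GREEDY(1).
  j ← max(16, ⌈log(1/δ)⌉).
  While j ≥ 16:
      Run ROUND(2^j).
      j ← ⌈0.9 j⌉.
  Run GREEDY(1) 77 times.
```
*Figure 2: The full policy, with costs scaled so that $B=1/3$.*

We prove a form of Theorem 1.2 that allows an arbitrary starting policy. Taking the empty policy gives Theorem 1.2.

**Theorem 4.3.** *Under the assumptions of Theorem 1.2, run PROBE$(\delta)$ after any policy of expected value $F_0$. The additional cost is always $O(B\log\log(1/\delta))$, and the final expected value is at least*

$$\mathrm{OPT}-\delta\,(\mathrm{OPT}-F_0)^+ .$$

*Proof.* For $j\ge16$ we have $\lceil0.9j\rceil\le0.97j$, so there are $O(\log\log(1/\delta))$ rounds. Each round costs at most $12$, and each call to GREEDY costs at most $2$. This proves the cost bound. There are at most $n$ probes, and $\log R=O(\log(1/\delta))$ in every round, so the running time is polynomial.

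*The benchmark.* Let $O$ be the set obtained by running an optimal policy with budget $1/3$ and then GREEDY$(1/3)$. Then $c(O)\le1$. By Lemma 2.2(b),

$$\mathbf E[F(O)]\ \ge\ \mathrm{OPT}+\tfrac13\,\mathbf E[\Lambda(O)]. \tag{12}$$

Let $S_1$ be our state after the first call to GREEDY. If $\mathbf E[F(S_1)]\ge\mathrm{OPT}$, we are done by monotonicity. Otherwise Lemma 2.2(b) gives $\mathbf E[\Lambda(S_1)]\le\mathrm{OPT}-F_0$. Put

$$b=\mathbf E[\Lambda(O)]+\delta\,(\mathrm{OPT}-F_0).$$

*The rounds.* We claim that whenever the loop condition is tested, our expected residual ratio is at most $2^{5j}b$. Initially it is at most $b/\delta\le2^jb$.

Suppose the claim holds before a round with $R=2^j\ge2^{16}$. In this range, $1+8\ln R\le\sqrt R/2$ and $11\le\sqrt R/2$. By Lemma 4.2, the expected residual ratio after the round is at most

$$\frac{R^5b}{2\sqrt R}+11R^4b\ \le\ R^{4.5}b\ \le\ 2^{5\lceil0.9j\rceil}b .$$

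This proves the claim. The loop ends with $j\le15$, in a state $T_0$ with $\mathbf E[\Lambda(T_0)]\le2^{75}b$.

*The final calls.* Let $T_i$ be the state after $i$ of the final calls to GREEDY, and let $d_i=\mathbf E[F(O)]-\mathbf E[F(T_i)]$. Since $F(O)\le F(T_i\cup O)$, Lemma 2.2(a) gives $d_i\le\mathbf E[\Lambda(T_i)]$. For $i\ge1$, Lemma 2.2(b) gives $\mathbf E[\Lambda(T_i)]\le d_{i-1}-d_i$. Hence $d_i\le d_{i-1}/2$, and so $d_{77}\le b/4$. By (12),

$$\mathbf E[F(T_{77})]\ \ge\ \mathrm{OPT}+\tfrac13\mathbf E[\Lambda(O)]-\tfrac14 b\ \ge\ \mathrm{OPT}-\delta\,(\mathrm{OPT}-F_0).\qquad\square$$

## 5 Approximation Algorithms for MIN-BASIS

Let $V$ be the optimal expected loss with budget $B$, and let $0<\epsilon\le1/4$. In terms of losses, Theorem 4.3 says that a starting policy of expected loss $V'$ can be extended to one of expected loss at most

$$V+\delta V'. \tag{13}$$

### 5.1 General Weights

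**Theorem 5.1.** *Given a lower bound $0<V_0\le V$, MIN-BASIS with arbitrary costs has a polynomial-time $(1+\epsilon)$-approximation with overhead $O(\log\log\frac{kM}{\epsilon V_0})$. For weights in $[1,M]$, the overhead is $O(\log\log(M/\epsilon))$.*

*Proof.* The empty policy has loss $kM$. Apply (13) with $\delta=\epsilon V_0/(kM)$. If all weights lie in $[1,M]$, we may take $V_0=k$. $\square$

### 5.2 Integer Weights

Now let the weights lie in $\{0,\dots,M\}$. The optimum can be arbitrarily close to zero, so we need a better starting policy.

Call $e$ *active* if $W_e=0$, and let $p_e=\Pr[W_e=0]$. The *deficiency* of a state is $k$ minus the rank of its active probed elements. The loss lies between the deficiency and $M$ times the deficiency. Call an unprobed element *useful* if it is not spanned by the active probed elements.

The next lemma is due to Wang *et al.* [2022]. We include a proof for completeness.

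**Lemma 5.2.** *From any state, and for all $r$ and $t$, repeatedly probing a useful element of largest $p_e$ maximizes the probability of reaching active rank at least $r$ within $t$ probes. Ties may be broken arbitrarily.*

*Proof.* We use induction on $t$. The cases $t\le1$ are immediate. Let $e$ be the greedy choice. Some optimal policy starts with a useful element $h$. By induction we may assume that it continues greedily, breaking ties in favor of $e$. Suppose $h\ne e$.

If $e$ remains useful when $h$ is active, the policy probes $e$ second on every outcome. Exchanging these two probes changes nothing.

Otherwise $e$ and $h$ are parallel after contracting the active elements already found. The policy then probes $e$ second exactly when $h$ is inactive. Exchange their roles. The probability that both are inactive is unchanged, and finding either one active leads to the same contracted instance. Since $p_e\ge p_h$, that instance is now at least as likely to be reached after only one probe.

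In both cases some optimal policy starts with $e$, and induction completes the proof. $\square$

**Theorem 5.3.** *For weights in $\{0,\dots,M\}$, MIN-BASIS has a polynomial-time $(1+\epsilon)$-approximation with overhead $O(\log\log(M/\epsilon))$ for equal costs, and $O(\log k+\log\log(M/\epsilon))$ for arbitrary costs.*

*Proof.* For equal costs, start by running the policy of Lemma 5.2 with budget $B$. It minimizes the expected deficiency, so its expected loss is at most $MV$. Apply (13) with $\delta=\epsilon/M$.

For arbitrary costs, we group the elements by cost, as Wang *et al.* do for uniform matroids. Measure costs in units of $B/n$ and round them up to integers. The optimal policy then spends at most $N=2n$ units. Let $q$ be the probability that it ends with positive deficiency, and note that $q\le V$.

Run one phase for each $d=2^{\lfloor\log k\rfloor},\dots,2,1$. Phase $d$ starts with deficiency less than $2d$. It repeatedly probes the useful element of cost at most $N/d$ that minimizes $(1-p_e)^{1/c_e}$. It succeeds once the deficiency is less than $d$. If this has not happened when it has spent at least $2N$ or run out of candidates, it fails and the starting policy stops. Each phase costs at most $3N$ units, which is at most $6B$.

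Condition on the history before phase $d$. The optimal policy probes fewer than $d$ elements of cost greater than $N/d$. So whenever it reaches deficiency zero, its probes of cost at most $N/d$ already give deficiency less than $d$.

For the analysis, split each unprobed element of cost at most $N/d$ into $c_e$ parallel copies of unit cost. Each copy is independently inactive with probability $(1-p_e)^{1/c_e}$, and the element is active if any copy is. The optimal policy induces a randomized policy that probes at most $N$ copies. By Lemma 5.2, the greedy policy on copies reaches deficiency less than $d$ within $N$ probes with at least the conditional probability that the optimal policy reaches deficiency zero.

This greedy policy can take the copies of each element consecutively, and it then visits elements in the same order as our phase. Our phase pays for additional copies only when an element is active. This happens at most $d$ times and costs at most $N/d$ each time. Therefore the phase succeeds whenever the greedy policy on copies succeeds within $N$ probes.

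Averaging over the history, each phase is reached and fails with probability at most $q$. If none fails, the loss is zero. The starting policy thus has expected loss at most $kM(1+\log k)V$. Apply (13) with $\delta=\epsilon/(kM(1+\log k))$. $\square$

### 5.3 Matching the Optimum

The last consequence holds for every gross substitutes objective.

**Theorem 5.4.** *Under the assumptions of Theorem 1.2, a deterministic polynomial-time policy with overhead $O(\log L)$ has expected value at least $\mathrm{OPT}$.*

*Proof.* Let $Q\le2^{L}$ be the product of the denominators of all input values and probabilities. The expected value of any deterministic policy is a multiple of $1/Q$, and some deterministic policy attains $\mathrm{OPT}$. Also $\mathrm{OPT}\le2^{O(L)}$. Choose $\delta=2^{-\Theta(L)}$ so that $\delta\cdot\mathrm{OPT}<1/Q$. The expected value of PROBE$(\delta)$ is then a multiple of $1/Q$ that exceeds $\mathrm{OPT}-1/Q$. $\square$

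## 6 The Mixed Model

In the mixed model of Goel *et al.* [2010], the solution may also contain unprobed elements, each charged its expected weight. Their reduction for one element extends to matroids.

**Theorem 6.1.** *Let $C$ be the largest probing cost of an independent set. The MIN-BASIS optimum with budget $B+C$ is at most the mixed-model optimum with budget $B$.*

*Proof.* Run the optimal mixed policy. Then probe the unprobed elements of the independent set it chooses, and output that same set. This costs at most $C$ more. The added probes are independent of the preceding history, so the expected loss is unchanged. $\square$

Thus the MIN-BASIS bounds of Section 5 hold against the mixed optimum with $B$ replaced by $B+C$. For unit costs and $B\ge k$, this at most doubles the overhead.

## 7 Conclusions

For gross substitutes objectives with independent values, each additional $O(B)$ of probing budget squares our bound on the relative error against the optimal adaptive policy. The doubly logarithmic overhead first found for a single minimum therefore holds for spanning trees, matroid bases and assignments.

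Several questions remain. We have no super-constant lower bound on the overhead for gross substitutes, and a constant may suffice. It is also open whether the additive $\log k$ in Theorem 5.3 can be removed, and whether the mixed model can be handled when $B$ is much smaller than the cost of a basis. Finally, our rounds rely on a single price for the budget. A matroid constraint on the probed set would seem to require a different argument.

## References

- E. V. Denardo, H. Park, and U. G. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research*, 32(2), 2007.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.
- H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. In *Proc. ICALP*, 2018.
- A. Goel, S. Guha, and K. Munagala. How to probe for an extreme value. *ACM Transactions on Algorithms*, 7(1), 2010.
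- D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.
- A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6), 1982.
- R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *Proc. EC*, 2016.
- Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.
- K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- R. Paes Leme. Gross substitutability: An algorithmic survey. *Games and Economic Behavior*, 106, 2017.
- D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proc. EC*, 2021. arXiv:2007.13121.
- S. Singla. The price of information in combinatorial optimization. In *Proc. SODA*, 2018.
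- W. Wang, A. Gupta, and J. Williams. Probing to minimize. In *Proc. ITCS*, 2022. arXiv:2111.01955.
- M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3), 1979.
- Q. Xie, R. Astudillo, P. I. Frazier, Z. Scully, and A. Terenin. Cost-aware Bayesian optimization via the Pandora's Box Gittins index. In *Proc. NeurIPS*, 2024. arXiv:2406.20062.
- Y. Yamaguchi and T. Maehara. Stochastic packing integer programs with few queries. In *Proc. SODA*, 2018.
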